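\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{proposition*}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{arch}{Architecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\tv}{\mathbf{t}}
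\newcommand{\zv}{\mathbf{z}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\muv}{\bm{\mu}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hp}{h^{\mathrm{pair}}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmax}{argmax}

\title{Optimality of Distance-Based Message Passing on Sparse Graphs:\\ A Corrected Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider node classification in the sparse contextual stochastic block model, for classifiers that see the features of the nodes within distance $\ell$ of a root, together with their distances from it. The main theorem of Baranwal, Fountoulakis and Jagannath asserts that a sum of pairwise messages is asymptotically Bayes optimal in this class. That statement is false, so it cannot be proved at full strength: it fails on a neighbourhood of five nodes. We prove a corrected theorem in the same generality by a single Poisson computation. We then determine exactly when the original statement is true. It holds for all feature distributions if and only if the classes have equal expected degrees and, when $\ell\ge2$, any two rows of the connectivity matrix are equal or orthogonal. Finally, an elementary counting argument carries the corrected theorem to finite graphs at logarithmic depth, with a polynomially small error.
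\end{abstract}

\section{Introduction}
Many graph neural networks classify a node by pooling the features found at each distance from it. A basic question about this design is how the pooling should be done. Baranwal, Fountoulakis and Jagannath \cite{BFJ} made the question precise for graphs of bounded expected degree, through the notion of asymptotic local Bayes optimality. Consider a contextual stochastic block model (CSBM) with $C$ classes, edge-probability matrix $\bQ$ and feature densities $\brho=(\rho_1,\dots,\rho_C)$. Their Theorem~1 states that the optimal classifier of a root $u$ at radius $\ell$ is
\begin{equation}\label{eq:pair}
\hp_\ell=\argmax_{i\in[C]}\sum_{v:\,d(u,v)\le \ell}\log\inner{\brho(\bX_v),\bQ^{d(u,v)}_i},
\end{equation}
where $\bX_v$ is the feature of $v$ and $\bQ^k_i$ is row $i$ of $\bQ^k$. We call \eqref{eq:pair} the \emph{pairwise rule}.\footnote{Statements and numbering refer to the arXiv version of \cite{BFJ} in which the labels of the neighbours are summed out.}

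The aim of this paper was a simpler proof of that theorem. No proof exists, because the theorem is false under the definitions of \cite{BFJ}. The likelihood from which its proof starts \cite[Eq.~(4)]{BFJ} is not the likelihood of the model. It treats the labels in the neighbourhood as independent given the label of the root, and it omits the probability that no further neighbours are present. We therefore give a short proof of the correct statement, and recover the original one for every radius and connectivity matrix for which it is true.

\paragraph{Related Work.}
The closest work is that of Baranwal \cite{B26}, who studies the pairwise rule for two symmetric classes. He observes that it is the Bayes rule for $\ell=1$, that for $\ell\ge2$ it differs from the Bayes rule on the observed tree, and that it is Bayes with respect to the factorized likelihood just mentioned \cite[Remark~3.8]{B26}. He also reports an instance in which its error is larger at depth three than at depth two, which cannot happen for an optimal rule. The observation that the rule is suboptimal, and its explanation by shared ancestry, are thus his. To our knowledge, the optimal rule in the class considered in \cite{BFJ}, and the exact range of validity of \eqref{eq:pair}, have not been recorded.

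If the classifier also sees the edges of the neighbourhood, the posterior on a tree is computed by belief propagation \cite{Pearl}. Mossel and Xu analyze this algorithm for block models with side information \cite{MX1} and with unequal degrees \cite{MX2}. The degree term that is missing from \eqref{eq:pair} appears in the recursion of \cite{MX2}. Inference from the label counts of a generation, without the tree, is known as census reconstruction \cite{MP}.

Our tools are classical. The label counts of successive generations of a branching process form a Markov chain, a fact that \cite[Eq.~(2)]{BFJ} uses to evaluate the error of the pairwise rule. We use the same chain to derive the classifier, and compute it by the backward recursion for hidden Markov models \cite{Rabiner}. For finite graphs we compute the probability of a given neighbourhood directly, as is standard in proofs of local convergence \cite{vdH}.

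\paragraph{Our Contributions.}
\begin{enumerate}
\item We find the asymptotically $\ell$-locally Bayes optimal classifier for any number of classes, any connectivity matrix, any feature distributions and any radius (Theorem~\ref{thm:opt}).
\item We characterize when the pairwise rule is optimal for all feature distributions (Theorem~\ref{thm:char}). It can fail already at $\ell=1$. For two symmetric classes with Gaussian features, it fails at every $\ell\ge2$ outside the degenerate cases (Proposition~\ref{prop:gauss}).
\item We prove a non-asymptotic version of the corrected theorem (Theorem~\ref{thm:finite}). One counting inequality replaces the cycle estimates, growth bounds and Stein--Chen approximation used in \cite{BFJ}. In the range of depths considered there, the error term improves from $O(1/\log^2n)$ to $o(n^{-1/2})$.
\end{enumerate}
No result of \cite{BFJ} or \cite{B26} is used in the proofs.

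\section{Architecture}
We first describe the computation that will turn out to be optimal. Fix a root $u$ and a radius $\ell\ge1$. The \emph{shell} $N_k$ is the set of nodes at distance exactly $k$ from $u$. Put $n_k=|N_k|$ and $\eta_\ell=N_0\cup\dots\cup N_\ell$. Let $T_k$ be the set of vectors of $C$ non-negative integers with sum $n_k$; these are the possible label counts of $N_k$. We write $\zv^{\tv}=\prod_jz_j^{t_j}$ with $0^0=1$, and $\ev_i$ for the $i$-th standard basis vector.

\begin{arch}\label{arch}
The parameters are a map $\brho:\R^d\to[0,\infty)^C$ and a symmetric non-negative $C\times C$ matrix $\bM$ with vector of row sums $\blam$. For $k\in[\ell]$, pool the shell $N_k$ into the polynomial
\[
\prod_{v\in N_k}\inner{\brho(\bX_v),\zv}=\sum_{\tv\in T_k}W_k(\tv)\,\zv^{\tv}.
\]
Starting from $F_\ell\equiv1$, pass messages inward from shell to shell by
\begin{equation}\label{eq:rec}
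F_{k-1}(\sv)=e^{-\inner{\blam,\sv}}\sum_{\tv\in T_k}W_k(\tv)\,(\bM\sv)^{\tv}\,F_k(\tv),\qquad \sv\in T_{k-1}.
\end{equation}
The output is $\argmax_{i\in[C]}\rho_i(\bX_u)F_0(\ev_i)$.
\end{arch}

The pairwise rule uses the same polynomials, but evaluates the $k$-th one at the single point $\zv=\bQ^k_i$. In \eqref{eq:rec}, each shell is instead weighed against every possible composition of the shell before it. Since $|T_k|\le(n_k+1)^{C-1}$, the number of arithmetic operations is polynomial in $|\eta_\ell|$ and $\ell$ for fixed $C$.

\section{Theoretical Analysis and Discussion}
This section recalls the setting of \cite{BFJ}, states the corrected theorem, and compares it with the original. The proofs are in Section~\ref{sec:proofs}.

\subsection{Asymptotic Local Bayes Optimality}
The following combines Definitions~3.1 and~3.2 of \cite{BFJ}.

\begin{definition}\label{def:opt}
An \emph{$\ell$-local classifier} is a measurable function that maps the multiset
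\[
D=\{(d(u,v),\bX_v):v\in\eta_\ell\}
\]
to a label. Let $\cC_\ell$ be the class of these functions. For a sequence of randomly rooted graphs with a local weak limit, let $\cE(h)$ be the probability that $h$ misclassifies the root of the limit. A minimizer of $\cE$ over $\cC_\ell$ is called \emph{asymptotically $\ell$-locally Bayes optimal}, or \emph{optimal} for short.
\end{definition}

It is convenient to list each shell in an independent, uniformly random order, and to regard $D$ as $\ell+1$ lists of features. This adds no information about the label of the root.

\subsection{Data Model}
Fix $C\ge2$, a non-zero symmetric matrix $\bB=(b_{ij})\in[0,\infty)^{C\times C}$, and probability densities $\rho_1,\dots,\rho_C$ on $\R^d$ with respect to a common base measure. The CSBM on $n\ge\max_{i,j}b_{ij}$ nodes has independent uniform labels $y_v\in[C]$. Given the labels, each pair $vw$ is an edge with probability $b_{y_vy_w}/n$ and each feature $\bX_v$ has density $\rho_{y_v}$, all independently. Thus $\bQ=\bB/n$. The root is a uniformly random node. The general model of \cite{BFJ} assumes $b_{ij}>1$, which we do not need. Put
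\[
\bM=\bB/C,\qquad \lambda_i=\sum_{j}M_{ij},
\]
so that $\lambda_i$ is the limiting expected degree in class $i$.

The local weak limit is the multi-type Poisson Galton--Watson tree \cite[Chapter~3]{vdH}. Its root has a uniform label. Each node of label $i$ has a $\mathrm{Poi}(M_{ij})$ number of children of label $j$, independently over nodes and over $j$. Features are attached as above. We need only the law of the labelled shells of this tree, and Section~\ref{sec:finite} proves from scratch that it is the limit of the corresponding law in the CSBM.

\subsection{Optimal Classifier}
For a labelling $y\in[C]^{\eta_\ell}$ and $k\in[\ell]$, define
\[
\theta_k(j)=\sum_{w\in N_{k-1}}M_{y_wj},\qquad |\theta_k|=\sum_{j}\theta_k(j)=\sum_{w\in N_{k-1}}\lambda_{y_w}.
\]
In words, $\theta_k(j)$ is the expected number of children of label $j$ produced by the shell $N_{k-1}$.

\begin{theorem}[Optimal classifier]\label{thm:opt}
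For every $C$, $\bB$, $\brho$ and $\ell\ge1$, a classifier in $\cC_\ell$ is optimal if and only if it almost surely returns a label $i$ that maximizes
\begin{equation}\label{eq:L}
L_i=\rho_i(\bX_u)\sum_{y:\,y_u=i}\ \prod_{k=1}^{\ell}\Big(e^{-|\theta_k|}\prod_{v\in N_k}\theta_k(y_v)\,\rho_{y_v}(\bX_v)\Big).
\end{equation}
Moreover $L_i=\rho_i(\bX_u)F_0(\ev_i)$, so Architecture~\ref{arch} computes the optimal classifier $h^*_\ell=\argmax_iL_i$.
\end{theorem}

At radius one, \eqref{eq:rec} evaluates the polynomial of $N_1$ at $\zv=\bM\ev_i$. This gives
\begin{equation}\label{eq:one}
h^*_1=\argmax_{i\in[C]}\Big(\log\rho_i(\bX_u)-\lambda_i+\sum_{v\in N_1}\log\inner{\brho(\bX_v),\bM_i}\Big),
\end{equation}
which is the pairwise rule with the additional term $-\lambda_i$.

\subsection{Comparative Study}
Since $\bQ^k=(C/n)^k\bM^k$, the pairwise rule maximizes
\begin{equation}\label{eq:R}
R_i=\prod_{v\in\eta_\ell}\inner{\brho(\bX_v),\bM_i^{d(u,v)}}
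=\rho_i(\bX_u)\sum_{y:\,y_u=i}\ \prod_{k=1}^{\ell}\prod_{v\in N_k}(\bM^k)_{iy_v}\,\rho_{y_v}(\bX_v).
\end{equation}
The second equality is obtained by multiplying out the product. Up to a constant, the right-hand side is the marginal of the factorized likelihood in \cite[Eq.~(4)]{BFJ}. If one reads \cite[Theorem~1]{BFJ} only as a statement about that likelihood, as in \cite[Remark~3.8]{B26}, then \eqref{eq:R} is its entire proof, for all parameters. It is the identity proved by induction in \cite[Lemma~4.4]{BFJ}. Optimality in the sense of Definition~\ref{def:opt}, however, requires the pairwise rule to maximize \eqref{eq:L}.

\paragraph{A counterexample.}
Take two classes $\pm$ and $\bB=\left(\begin{smallmatrix}6&2\\2&6\end{smallmatrix}\right)$, so that $\bM=\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$ and $\bM^2=\left(\begin{smallmatrix}10&6\\6&10\end{smallmatrix}\right)$. Let each feature be a sign that equals the label with probability $4/5$. All hypotheses of \cite{BFJ} hold. For any $\ell\ge2$, the following event has positive probability: $\eta_\ell$ consists of the root, one node at distance one and three nodes at distance two; the root has feature $-$; and the other four nodes have feature $+$. On this event,
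\[
\frac{R_+}{R_-}=\frac14\cdot\frac{13}{7}\cdot\Big(\frac{23}{17}\Big)^3=\frac{158171}{137564}>1,
\qquad
\frac{L_+}{L_-}=\frac14\cdot\frac{3\cdot4\cdot13^3+7^3}{4\cdot13^3+3\cdot7^3}<\frac34 .
\]
The pairwise rule returns $+$, and changing its answer on this event strictly lowers its error. The reason is that all the evidence for $+$ reaches the root through one edge. Even knowing the label at the other end of that edge would multiply the odds by at most $3$, which cannot offset the factor $1/4$ from the root's own feature.

\medskip
The next theorem says exactly when the original statement is true.

\begin{theorem}[Range of validity of the pairwise rule]\label{thm:char}
Fix $\bB$ and $\ell\ge1$. The rule $\hp_\ell$ is optimal for every choice of feature distributions if and only if both of the following hold:
\begin{enumerate}
\item[(i)] $\lambda_1=\dots=\lambda_C$;
\item[(ii)] either $\ell=1$, or any two rows of $\bB$ are equal or orthogonal.
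\end{enumerate}
\end{theorem}

Neither direction depends on how ties are broken. The conditions hold for $\bB=b\bI$ and $\bB=b\one\one^\top$, the two extreme cases discussed in \cite{BFJ}. On the other hand, positive rows are never orthogonal, and a symmetric matrix with equal rows is constant. This gives the following.

\begin{corollary}
If all $b_{ij}>0$ and $\ell\ge2$, then $\hp_\ell$ is optimal for every choice of feature distributions if and only if all entries of $\bB$ are equal.
\end{corollary}

The failure is not confined to specially chosen features. It also occurs in the Gaussian model analyzed in \cite{BFJ}; compare \cite[Remark~3.8]{B26}, where the competing classifier sees the whole tree.

\begin{proposition}[Gaussian features]\label{prop:gauss}
Let $\bB=\left(\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right)$ with $a,b>0$ and $a\ne b$, and let the features have laws $\cN(\pm\muv,\sigma^2\bI)$ with $\muv\ne0$ and $\sigma>0$. Then $\cE(\hp_\ell)>\cE(h^*_\ell)$ for every $\ell\ge2$.
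\end{proposition}

\subsection{Non-asymptotic Setting}
Let $\cE_n(h)$ be the probability that $h$ misclassifies the root in the CSBM on $n$ nodes. Put
\[
\beta=\max_{i,j}b_{ij},\qquad \Delta=\max\{1,\lambda_1,\dots,\lambda_C\},\qquad
\delta=\frac{(1+\beta)^2(\ell+1)^3\Delta^{2\ell}}{n}.
\]

\begin{theorem}[Finite graphs]\label{thm:finite}
For all $n\ge\beta$, $\ell\ge1$ and $h\in\cC_\ell$, we have $|\cE_n(h)-\cE(h)|\le\delta$. Consequently,
\begin{equation}\label{eq:finite}
\Big|\min_{h\in\cC_\ell}\cE_n(h)-\cE(h^*_\ell)\Big|\le\delta,
\qquad
0\le\cE_n(h^*_\ell)-\min_{h\in\cC_\ell}\cE_n(h)\le2\delta .
\end{equation}
\end{theorem}

For $\ell\le c\log n$, the bound tends to zero polynomially if $c\log\Delta<1/2$, and it is $o(n^{-1/2})$ if $c\log\Delta<1/4$. Theorem~\ref{thm:finite} takes the place of \cite[Theorem~4]{BFJ}. That result also needs the corrected classifier: at fixed $\ell$, Theorem~\ref{thm:finite} shows that the gap in Proposition~\ref{prop:gauss} persists for all large $n$.

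\section{Proofs}\label{sec:proofs}
\subsection{Preliminary Results}
We use the usual description of Bayes rules.

\begin{fact}\label{fact:bayes}
Let $f(i,D)$ be the joint density of a label $y\in[C]$ and an observation $D$. A classifier $h$ minimizes $\Prob(h(D)\ne y)$ if and only if $h(D)\in\argmax_if(i,D)$ almost surely.
\end{fact}

Indeed, $\Prob(h(D)=y)=\int f(h(D),D)\le\int\max_if(i,D)$, with equality exactly in that case.

\subsection{Bayes Optimal Classifier}
\subsubsection{Computing the Classifier}
\begin{theorem*}[Restatement of Theorem~\ref{thm:opt}]
A classifier in $\cC_\ell$ is optimal if and only if it almost surely maximizes $L_i$. Moreover $L_i=\rho_i(\bX_u)F_0(\ev_i)$.
\end{theorem*}

\begin{proof}
Sums of independent Poisson variables are Poisson. Hence, given the earlier labelled shells, the numbers $t_j$ of nodes of label $j$ in $N_k$ are independent $\mathrm{Poi}(\theta_k(j))$ variables. The $n_k!/\prod_jt_j!$ arrangements of these labels are equally likely. So a given sequence $\omega$ of label lists for $N_0,\dots,N_\ell$ has probability
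\begin{equation}\label{eq:p}
p(\omega)=\frac1C\prod_{k=1}^{\ell}\Big(\frac{e^{-|\theta_k|}}{n_k!}\prod_{v\in N_k}\theta_k(y_v)\Big).
\end{equation}
Multiply by the feature density $\prod_v\rho_{y_v}(\bX_v)$ and sum over the labels other than $y_u=i$. The joint density of $(y_u,D)$ is then $L_i/(C\prod_kn_k!)$. The denominator does not depend on $i$, so Fact~\ref{fact:bayes} gives the first claim.

For the second, group the labellings in \eqref{eq:L} by their count vectors $\tv_k\in T_k$, where $\tv_0=\ev_i$. Then $\theta_k=\bM\tv_{k-1}$, and the sum of $\prod_{v\in N_k}\rho_{y_v}(\bX_v)$ over the labellings of $N_k$ with counts $\tv_k$ is $W_k(\tv_k)$. Therefore
\[
L_i=\rho_i(\bX_u)\sum_{\tv_1,\dots,\tv_\ell}\ \prod_{k=1}^\ell e^{-\inner{\blam,\tv_{k-1}}}\,W_k(\tv_k)\,(\bM\tv_{k-1})^{\tv_k},
\]
and \eqref{eq:rec} performs these sums in the order $\tv_\ell,\dots,\tv_1$.
\end{proof}

\subsubsection{The Pairwise Rule}
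\begin{theorem*}[Restatement of Theorem~\ref{thm:char}]
The rule $\hp_\ell$ is optimal for all feature distributions if and only if (i) the $\lambda_i$ are equal, and (ii) either $\ell=1$ or any two rows of $\bB$ are equal or orthogonal.
\end{theorem*}

\begin{proof}
\emph{Sufficiency.} Let $\lambda>0$ be the common row sum of $\bM$, so that $\bP=\bM/\lambda$ is symmetric and stochastic. Fix $i$. We claim that for $k\in[\ell]$,
\begin{equation}\label{eq:rows}
\bP_j=\bP^k_i\quad\text{for every $j$ in the support of }\bP^{k-1}_i .
\end{equation}
This is trivial for $k=1$. If it holds for some $k<\ell$, then $\bP^k_i=\bP_j$ for some $j$. By symmetry, the rows $\bP_t$ with $t$ in the support of $\bP_j$ all have a positive $j$-th entry, so they are equal by (ii). Their weighted average $\sum_tP_{jt}\bP_t=\bP^{k+1}_i$ equals each of them. This is \eqref{eq:rows} for $k+1$.

By \eqref{eq:rows}, we have $\theta_k=\lambda n_{k-1}\bP^k_i$ whenever the labels of $N_{k-1}$ lie in the support of $\bP^{k-1}_i$. We may make this substitution in every term of \eqref{eq:L}. Indeed, if there is a first shell $N_k$ with a label outside the support of $\bP^k_i$, then the $k$-th factor is zero both before and after the substitution. Comparing with \eqref{eq:R} gives
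\[
L_i=R_i\prod_{k=1}^\ell e^{-\lambda n_{k-1}}\big(\lambda^{1-k}n_{k-1}\big)^{n_k}.
\]
The product is positive and does not depend on $i$, so $L$ and $R$ have the same maximizers.

\emph{Necessity.} Fix classes $i\ne i'$ and name $C+1$ points of $\R^d$ as $0,1,\dots,C$. Let a node of class $j$ have feature $0$ with probability $r_j$ and feature $j$ otherwise. Take $r_i,r_{i'}\in(0,1)$ and $r_j=0$ for all other $j$. The ratio $r=r_i/r_{i'}$ can be any positive number. When $\bX_u=0$, both $L$ and $R$ vanish outside $\{i,i'\}$.

Suppose that an observation of positive probability with $\bX_u=0$ gives $L_i/L_{i'}=\alpha r$ and $R_i/R_{i'}=\alpha'r$, where $\alpha,\alpha'>0$ depend only on $\bM$. Then optimality forces $\alpha=\alpha'$. Otherwise some $r$ puts $1$ strictly between the two ratios, and the pairwise rule does not maximize $L$. We apply this to two observations.

First, let the root be isolated, with feature $0$. Then $\alpha=e^{\lambda_{i'}-\lambda_i}$ and $\alpha'=1$, which proves (i).

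Second, let $\ell\ge2$ and suppose that rows $i$ and $i'$ are not orthogonal, say $M_{ij},M_{i'j}>0$. For $t\in\{i,i'\}$, let $\eta_\ell$ be a path of three nodes starting at the root, with features $0,j,t$. This has positive probability, since $M_{jt}>0$. Using (i),
\[
\alpha=\frac{M_{ij}}{M_{i'j}},\qquad \alpha'=\frac{M_{ij}}{M_{i'j}}\cdot\frac{(\bM^2)_{it}}{(\bM^2)_{i't}},
\]
where all the entries shown are positive. Hence $(\bM^2)_{it}=(\bM^2)_{i't}$, that is, $\inner{\bM_i-\bM_{i'},\bM_t}=0$. Subtracting the cases $t=i$ and $t=i'$ gives $\|\bM_i-\bM_{i'}\|^2=0$, which proves (ii).
\end{proof}

\subsection{Specialization to Gaussian Features}
\begin{proposition*}[Restatement of Proposition~\ref{prop:gauss}]
In the two-class Gaussian model with $a,b>0$, $a\ne b$ and $\muv\ne0$, we have $\cE(\hp_\ell)>\cE(h^*_\ell)$ for every $\ell\ge2$.
\end{proposition*}

\begin{proof}
Let $K=\max\{a/b,b/a\}$ and $\psi_v=\rho_+(\bX_v)/\rho_-(\bX_v)=\exp(2\inner{\bX_v,\muv}/\sigma^2)$. Under either label, $\psi_v$ has a positive density on $(0,\infty)$. Suppose that $N_1=\{v\}$, that $|N_2|=m$, and that $\eta_\ell$ has no nodes beyond $N_2$.

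Since $\lambda_+=\lambda_-$, each term of the sum in \eqref{eq:L} depends on $i$ only through the factor $M_{iy_v}$. Hence $L_+/L_-\le K\psi_u$. On the other hand,
\[
\frac{R_+}{R_-}=\psi_u\cdot\frac{a\psi_v+b}{b\psi_v+a}\prod_{w\in N_2}g(\psi_w)\ge\frac{\psi_u}{K}\prod_{w\in N_2}g(\psi_w),
\qquad g(x)=\frac{(a^2+b^2)x+2ab}{2abx+a^2+b^2}.
\]
As $a\ne b$, the function $g$ is strictly increasing, with $g(1)=1$. Choose $m$ with $g(2)^m>3K^2$. With positive probability, the neighbourhood has the shape above, $\frac1{3K}<\psi_u<\frac1{2K}$, and $\psi_w\ge2$ for all $w\in N_2$. On this event $L_+<L_-$ and $R_+>R_-$. By Theorem~\ref{thm:opt}, the pairwise rule is not optimal.
\end{proof}

\subsection{Non-asymptotic Analysis}\label{sec:finite}
Let $p_n$ be the law of the label lists of $N_0,\dots,N_\ell$ in the CSBM on $n$ nodes. Both $p_n$ and the law $p$ in \eqref{eq:p} have total mass one, so a one-sided comparison is enough.

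\begin{lemma}\label{lem:count}
If $\omega$ has $m$ entries in total, then $p_n(\omega)\ge\big(1-(1+\beta)^2m^2/n\big)\,p(\omega)$.
\end{lemma}

\begin{proof}
Put $\epsilon=m^2/n$. We may assume that $(1+\beta)^2\epsilon<1$. Fix the root $u$. There are
\[
(n-1)\cdots(n-m+1)\ge n^{m-1}(1-\epsilon)
\]
ways to assign distinct nodes to the other positions of $\omega$. Fix one, and let $S_0=\{u\},S_1,\dots,S_\ell$ be the resulting sets. They carry the labels in $\omega$ with probability $C^{-m}$. Given these labels, we have $N_k=S_k$ for all $k\le\ell$ exactly when the following three independent events occur.
\begin{enumerate}
\item \emph{For $k\in[\ell]$, each $v\in S_k$ has a neighbour in $S_{k-1}$.} Let $z_v=\sum_{w\in S_{k-1}}b_{y_wy_v}/n=C\theta_k(y_v)/n$, which is at most $\beta m/n$. The node $v$ has such a neighbour with probability at least $1-e^{-z_v}\ge z_v(1-z_v)$, independently over $v$. So this event has probability at least
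\[
(1-\beta\epsilon)\,(C/n)^{m-1}\prod_{k=1}^\ell\prod_{v\in S_k}\theta_k(y_v).
\]
\item \emph{No edge joins $S_j$ to $S_k$ when $k\ge j+2$.} By a union bound, this has probability at least $1-\beta\epsilon$.
\item \emph{None of the other $n-m$ nodes has a neighbour in $S_0\cup\dots\cup S_{\ell-1}$.} Let $\Lambda=\sum_{k=1}^\ell|\theta_k|\le\beta m$. Averaging over its label, each such node has a neighbour there with probability at most $\Lambda/n$, independently of the others. Since $1-x\ge e^{-x}(1-x^2)$ on $[0,1]$, this event has probability at least
\[
(1-\Lambda/n)^n\ge e^{-\Lambda}(1-\Lambda^2/n^2)^n\ge e^{-\Lambda}(1-\beta^2\epsilon).
\]
\end{enumerate}
Finally, the shells are listed in the assigned order with probability $1/\prod_kn_k!$, and different assignments give disjoint events. Multiplying the bounds,
\[
p_n(\omega)\ge p(\omega)(1-\epsilon)(1-\beta\epsilon)^2(1-\beta^2\epsilon)\ge p(\omega)\big(1-(1+\beta)^2\epsilon\big).\qedhere
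\]
\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:finite}]
For every $h\in\cC_\ell$ we have $|\cE_n(h)-\cE(h)|\le\delta$, and \eqref{eq:finite} holds.
\end{theorem*}

\begin{proof}
Under $p$, given the earlier shells, $n_k$ is Poisson with mean $|\theta_k|\le\Delta n_{k-1}$. Hence $\E n_k\le\Delta^k$ and $\E n_k^2\le\Delta^2\,\E n_{k-1}^2+\Delta^k$, so $\E n_k^2\le(k+1)\Delta^{2k}$. By Cauchy--Schwarz, $\E|\eta_\ell|^2\le(\ell+1)^3\Delta^{2\ell}$. Lemma~\ref{lem:count} now gives
\[
d_{\rm TV}(p,p_n)=\sum_\omega\big(p(\omega)-p_n(\omega)\big)_+\le\frac{(1+\beta)^2}{n}\,\E|\eta_\ell|^2\le\delta .
\]
Given $\omega$, the features have the same law in both models. The conditional error of $h$ is therefore the same $[0,1]$-valued function of $\omega$ in both, and $|\cE_n(h)-\cE(h)|\le\delta$. Minimizing over $h$ and using Theorem~\ref{thm:opt} gives the first bound in \eqref{eq:finite}. The second follows from it and from $\cE_n(h^*_\ell)\le\cE(h^*_\ell)+\delta$.
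\end{proof}

\section{Conclusion and Future Work}
Theorem~1 of \cite{BFJ} is true for all feature distributions precisely under the conditions of Theorem~\ref{thm:char}. In general, the shells of the neighbourhood form a hidden Markov chain, and the optimal classifier is its backward recursion. The optimum can thus still be computed by passing messages, provided that they pass through the intermediate shells. Two questions remain: (1) how much accuracy is lost, relative to belief propagation, by observing distances instead of edges; and (2) whether $h^*_\ell$ can be computed or approximated in time polynomial in the number of classes as well as in the size of the neighbourhood.

\end{document}
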